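# Counting beams: A min-cut formula for randomized beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many generic beams an antenna array must form to retain all the information in a full read-out at $K$ wavelengths. Since the same beams are used at every wavelength, this is a question about the rank of a matrix after a repeated block diagonal sketch. For every imaging operator with $K\ge2$, we show that a min-cut formula gives this rank exactly for all but at most $K-2$ values of the number of beams. The smallest sufficient number of beams lies between an explicit density $\rho$ and $\rho+(K-1)/2$. Both statements are sharp. We classify the operators that attain the upper bound, which settles the case of three wavelengths completely. We also find, for every $l$ and $K$, the exact density below which $l$ beams always suffice.

## 1. Introduction

The cost of an imaging array depends heavily on the number of channels that have to be read out. Srinivasa, Davenport and Romberg [1] showed that this number can be small when the scene is range-limited and the illumination is broadband. The array then only needs to record a few random linear combinations of its outputs, called beams. In this paper, we ask how many beams a given imaging operator requires.

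We use the linear model of [1]. An array of $m$ elements observes a scene $x\in\mathbb C^n$ at $K$ wavelengths through matrices $A_1,\dots,A_K\in\mathbb C^{m\times n}$. One $l\times m$ matrix $\phi$ of beam weights is applied at all wavelengths, so the full and sketched operators are

$$
A=\begin{bmatrix}A_1\\ \vdots\\ A_K\end{bmatrix},\qquad
\Phi A=\begin{bmatrix}\phi A_1\\ \vdots\\ \phi A_K\end{bmatrix},\qquad \Phi=I_K\otimes\phi .
$$

Let $r=\operatorname{rank}A$. Without noise, the two minimum-norm least squares images agree for every scene exactly when $\operatorname{rank}\Phi A=r$. Let $l^*$ be the smallest $l$ for which a Gaussian $\phi$ achieves this with probability 1.

Section 6 of [1] contains three guarantees. The first is $l^*\le d_0=\max_i d_i$, where $d_i$ is the rank that $A_i$ adds to the preceding blocks. This can be too large by a factor of $K$. The second is an eigenvalue criterion for two nested blocks. The third shows that a random $\phi$ with $r/K$ rows succeeds provided that some $\phi$ of that size does. It leaves open which operators admit one.

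Our starting point is a counting obstruction. Let $C$ be a $q\times K$ matrix of full row rank, which forms $q$ combinations of the wavelengths. These combinations carry at most $\operatorname{rank}\big((C\otimes I_m)A\big)$ dimensions, and each of $K-q$ complementary combinations carries at most $l$. Hence

$$
\operatorname{rank}\Phi A\ \le\ c(l):=\min_{0\le q\le K}\ \min_C\Big\{\operatorname{rank}\big((C\otimes I_m)A\big)+l(K-q)\Big\}. \tag{1}
$$

In particular, $l^*$ is at least the *density*

$$
\rho:=\max_{0\le q<K}\ \max_C\ \frac{r-\operatorname{rank}\big((C\otimes I_m)A\big)}{K-q}. \tag{2}
$$

Our main observation is that this is almost the only obstruction. With no assumption on $A$, a Gaussian $\phi$ gives equality in (1) for all but at most $\max(K-2,0)$ values of $l$, and

$$
\rho\ \le\ l^*\ \le\ \rho+\frac{K-1}{2}.
$$

This is Theorem 4.1. Its error terms do not depend on the size of the array or of the scene. For $K\ge3$, Theorem 4.2 shows that the upper bound is attained only by operators built from symmetric or skew-symmetric matrices. Theorem 4.3 gives the best possible guarantee in terms of $\rho$ for every pair $(l,K)$.

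As an example, take an operator of exact rank $1100$ with $15$ blocks, roughly the sizes simulated in [1]. Suppose that any $q$ independent combinations of the blocks have joint rank at least $1100q/15$. Then $74\le l^*\le80$, whereas $d_0$ can be as large as $1100$.

## 2. Related work

A dense Gaussian sketch with $r$ rows preserves the row space of a matrix of rank $r$ [2]. For block diagonal sketches, Eftekhari, Yap, Rozell and Wakin [3] prove restricted isometry bounds for both independent and repeated blocks. Matrix multiplication and ridge regression with independent blocks are treated in [4], and linear embeddings for broadband arrays in [5]. The bounds of [3, 4] also control distortion, but they involve coherence parameters and unspecified constants. We consider exact recovery, and obtain upper and lower bounds for each individual operator that differ by an additive term.

The quantity $c(l)$ is the noncommutative rank of the matrix space $\{\Phi A\}$, in the form given by Fortin and Reutenauer [6]. For rational data it can be computed in deterministic polynomial time [7, 8]. For a general matrix space, the maximal rank is only guaranteed to be half the noncommutative rank [6]. Concavity of the rank in $l$ is an instance of the concavity of blow-ups used by Derksen and Makam [9]. Greedy arguments for related spanning problems lose a logarithmic factor; see [10, §3.2]. We use the fact that the beams are interchangeable to avoid any multiplicative loss.

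Failure of a single beam is known as local linear dependence [11, 12]. From that subject we borrow a lemma of Flanders [13]. The case $l=1$ of our Lemma B.1 is essentially the bound of Atkinson and Lloyd [14]. Square skew-symmetric matrices occur as the equality case of that bound in Atkinson's theorem [15]. Sahmoud [16] recently bounded the dimension of spaces of traceless Hermitian matrices in which every subspace of a given dimension is annihilated by a nonzero element. Our results concern arbitrary matrix spaces and any number of beams.

Several ideas in the proofs are classical. The rank increments below are the Cartan characters of a tableau [17], and our filtration is the Harder–Narasimhan filtration of a quiver representation [18]. The key step of Theorem 4.1 is analogous to the Grauert–Mülich theorem for vector bundles [19], and to results on the dimensions of successive secant varieties [20]. The induction in Appendix B follows the pattern of Green's hyperplane restriction argument [21] and of Frankl's proof of the Kruskal–Katona theorem [22].

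## 3. Coded aperture measurements

### 3.1 Array measurement model

Put $E=\mathbb C^m$ and $F=\mathbb C^K$. Arrange the data of a scene $x$ as the $K\times m$ matrix $X_x$ whose $k$th row is $(A_kx)^T$. These matrices form a space

$$
W=\{X_x:x\in\mathbb C^n\}\subseteq\operatorname{Hom}(E,F),\qquad \dim W=r,
$$

and every subspace of $\operatorname{Hom}(E,F)$ arises in this way.

If $\phi$ has rows $v_1^T,\dots,v_l^T$, the array records $X_xv_1,\dots,X_xv_l$. Thus $\operatorname{rank}\Phi A=r-\dim N(v_1,\dots,v_l)$, where

$$
N(v_1,\dots,v_l)=\{X\in W: Xv_1=\dots=Xv_l=0\}.
$$

Let $g(l)$ be the largest value of $\operatorname{rank}\Phi A$ over $\phi\in\mathbb C^{l\times m}$. We say that a property holds *generically* if it holds outside the zero set of a nonzero polynomial. The rank $g(l)$ is attained generically, and hence with probability 1 by a real or complex Gaussian $\phi$. So $l^*=\min\{l:g(l)=r\}$, and no choice of fewer than $l^*$ beams succeeds.

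### 3.2 Linear algebraic interpretation of the density

For a subspace $G\subseteq F$, let $W_G=\{X\in W:XE\subseteq G\}$. If $G=\ker C$, then $\operatorname{rank}((C\otimes I_m)A)=r-\dim W_G$. Therefore

$$
c(l)=\min_{G}\{r-\dim W_G+l\dim G\},\qquad \rho=\max_{G\ne0}\frac{\dim W_G}{\dim G}.
$$

The measurements map $W_G$ into $G^l$, which confirms that $g(l)\le c(l)$ and $l^*\ge\rho$.

We call $W$ *balanced* if $\rho=r/K$. In that case a subspace $G$ of dimension $k$ gives a cut of value at least $(K-k)\rho+kl$, so $c(l)=\min(r,lK)$.

Consider any flag $0=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_h=F$. It puts $W$ in block triangular form, with diagonal pieces

$$
W_i=W_{G_i}/W_{G_{i-1}}\subseteq\operatorname{Hom}(E,G_i/G_{i-1}).
$$

Write $r_i=\dim W_i$ and $K_i=\dim(G_i/G_{i-1})$, and let $g_i$ be the rank function of $W_i$. If $N$ is the kernel of some beams on $W$, then $(N\cap W_{G_i})/(N\cap W_{G_{i-1}})$ embeds in their kernel on $W_i$. Hence

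$$
g(l)\ge\sum_i g_i(l),\qquad l^*\le\max_i l^*(W_i). \tag{3}
$$

The *canonical flag* is built one step at a time. Choose $G_i\supsetneq G_{i-1}$ to maximize $\rho_i:=r_i/K_i$, and to have the largest dimension among the maximizers. Each $W_i$ is then balanced. Also $\rho=\rho_1>\rho_2>\dots>\rho_h$, because $\rho_{i+1}\ge\rho_i$ would contradict the choice of $G_i$. Cutting at $G_j$, where $j$ is the number of indices with $\rho_i\ge l$, gives

$$
c(l)\le\sum_i\min(r_i,lK_i). \tag{4}
$$

## 4. Signal recovery from repeated aperture codes

### 4.1 Rank of the sketched operator: General case

**Theorem 4.1.** *Let $A$ be any matrix with $K$ blocks, and let $\rho_i$ and $K_i$ come from its canonical flag.*

*(a) The number of beams required satisfies $\rho\le l^*\le\rho+(K-1)/2$.*

*(b) We have $g(l)=c(l)$ unless $|l-\rho_i|\le(K_i-3)/2$ for some $i$. In particular, equality fails for at most $\max(K-2,0)$ values of $l$.*

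*(c) For every $l$, we have $0\le c(l)-g(l)\le\binom{\lceil K/2\rceil}{2}$.*

*For each $K\ge2$, there are operators of arbitrarily large rank that attain the upper bounds in (a) and (c) and have exactly $K-2$ exceptional values in (b).*

*Proof.* **Step 1: rank increments.** Put $s_i=g(i)-g(i-1)$. Call a tuple of beams *regular* if, for every $i$, any $i$ of its members attain rank $g(i)$. Regular tuples form a nonempty Zariski open set. For a regular tuple,

$$
\dim\big(N(v_1,\dots,v_{i-1})\,v_i\big)=s_i,
$$

and no other choice of $v_i$ gives a larger dimension. Since

$$
N(v_1,\dots,v_i)\,v_{i+1}\subseteq N(v_2,\dots,v_i)\,v_{i+1}, \tag{5}
$$

we have $K\ge s_1\ge s_2\ge\cdots$. Regular tuples also satisfy

$$
XE\subseteq N(v_1,\dots,v_{i-1})\,v_i\qquad\text{for all }X\in N(v_1,\dots,v_i). \tag{6}
$$

This is Flanders' lemma, and we recall its proof. Choose $X_1,\dots,X_{s_i}\in N(v_1,\dots,v_{i-1})$ such that the $X_jv_i$ are independent, and let $w\in E$. For $\epsilon\ne0$, the $s_i+1$ vectors $X_j(v_i+\epsilon w)$ and $Xw=\epsilon^{-1}X(v_i+\epsilon w)$ lie in a space of dimension at most $s_i$. They are therefore dependent. Letting $\epsilon\to0$ shows that $Xw$ lies in the span of the $X_jv_i$.

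**Step 2: a repeated increment produces a cut.** Suppose that $s_i=s_{i+1}=s>0$. We claim that there is a subspace $G$ with

$$
\dim G=s,\qquad \dim W_G=\sum_{j\ge1}\min(s,s_j). \tag{7}
$$

Write $\Gamma(v_1,\dots,v_i)=N(v_1,\dots,v_{i-1})v_i$. For a regular $(i+1)$-tuple, the space $N(v_1,\dots,v_i)v_{i+1}$ is contained in $\Gamma(v_1,\dots,v_i)$ by (6), and in $\Gamma(v_2,\dots,v_{i+1})$ by (5). All three spaces have dimension $s$, so

$$
\Gamma(v_1,\dots,v_i)=\Gamma(v_2,\dots,v_{i+1}).
$$

Applying this $i$ times to a regular $2i$-tuple gives $\Gamma(v_1,\dots,v_i)=\Gamma(v_{i+1},\dots,v_{2i})$. Fix the last $i$ vectors and vary the first $i$. We find that $\Gamma$ is generically equal to one fixed subspace $G$.

By (6), the kernel of $l\ge i$ generic beams lies in $W_G$. So $W$ and $W_G$ have the same generic kernels for $l\ge i$, and $s_j(W_G)=s_j$ for $j\ge i+1$. For $j\le i$, monotonicity gives

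$$
s=s_{i+1}(W_G)\le s_j(W_G)\le\dim G=s.
$$

Summing the increments of $W_G$ proves (7).

**Step 3: balanced spaces.** For $1\le j\le K$, let $t_j=\#\{i:s_i\ge j\}$. Then

$$
l^*=t_1\ge\dots\ge t_K\ge0,\qquad \sum_jt_j=r,\qquad g(l)=\sum_j\min(l,t_j).
$$

Assume that $W$ is balanced. We claim that

$$
t_j-t_{j+1}\le1\qquad(1\le j<K). \tag{8}
$$

Otherwise the value $j$ occurs at least twice among the $s_i$. By (7), some $G$ of dimension $j$ then has $\dim W_G=t_1+\dots+t_j>jr/K$, a contradiction.

The $t_j$ have average $\rho$, so (8) yields

$$
t_1\le\rho+\frac{K-1}2,\qquad t_K\ge\rho-\frac{K-1}2. \tag{9}
$$

Equality holds in the first inequality exactly when $t_j=t_1-j+1$ for all $j$. Moreover,

$$
\min(r,lK)-g(l)=\min\Big\{\sum_j(t_j-l)_+,\ \sum_j(l-t_j)_+\Big\}. \tag{10}
$$

This is zero unless $t_K<l<t_1$, which by (9) forces $|l-\rho|\le(K-3)/2$.

Suppose that $t_K<l<t_1$. Let $a$ of the $t_j$ lie above $l$ and $b$ of them below. By (8), some $t_j$ equals $l$, so $a+b\le K-1$. Again by (8), the two sums in (10) are at most $\binom{a+1}2$ and $\binom{b+1}2$. Hence (10) is at most

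$$
\beta(K):=\binom{\lfloor(K-1)/2\rfloor+1}{2}=\binom{\lceil K/2\rceil}2.
$$

**Step 4: general spaces.** Apply Step 3 to the pieces of the canonical flag. By (3) and (4),

$$
l^*\le\max_i\Big(\rho_i+\frac{K_i-1}2\Big),\qquad
c(l)-g(l)\le\sum_i\big(\min(r_i,lK_i)-g_i(l)\big). \tag{11}
$$

The first inequality gives (a). The second gives (b), because the $i$th exceptional interval contains at most $\max(K_i-2,0)$ integers. It also gives (c). Indeed, $\sum_i\lfloor(K_i-1)/2\rfloor\le\lfloor(K-1)/2\rfloor$ and $a\mapsto\binom{a+1}2$ is superadditive, so $\sum_i\beta(K_i)\le\beta(K)$.

**Step 5: sharpness.** Let $M\ge K\ge2$, and let $P\in\mathbb C^{K\times M}$ and $Q\in\mathbb C^{M\times m}$ have full row rank. Define

$$
W^\pm=\{PSQ:\ S\in\mathbb C^{M\times M},\ S^T=\pm S\}. \tag{12}
$$

After changing coordinates and discarding zero columns, we may take $P=[I_K\ 0]$ and $Q=I_M$. An element then consists of a symmetric or skew-symmetric $K\times K$ block, followed by $M-K$ arbitrary columns. For $\dim G=k$,

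$$
\dim W^\pm_G=\frac{k(k\pm1)}2+k(M-K).
$$

Both spaces are therefore balanced. The quantity $\rho+(K-1)/2$ equals $M$ for $W^+$ and $M-1$ for $W^-$.

Given $M-1$ generic beams, choose $\xi\neq0$ with $\xi^Tv_i=0$ for all $i$. Then $P\xi\xi^T$ is a nonzero element of the kernel in $W^+$. Given $M-2$ generic beams, choose two independent vectors $\xi,\eta$ of this kind. Then $P(\xi\eta^T-\eta\xi^T)$ is a nonzero element of the kernel in $W^-$.

So both spaces attain the upper bound in (a), and $t_j=t_1-j+1$. By (10), there are exactly $K-2$ exceptional values of $l$, and the deficit at $l=t_{\lceil K/2\rceil}$ is $\beta(K)$. ∎

The proof has a simple interpretation. For a balanced operator, each new beam contributes $K$ dimensions until the first beam that contributes fewer. From then on, the contributions strictly decrease until they reach zero. At most $\binom K2$ of the $Kl^*$ scalar measurements are therefore redundant, however large the array is.

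The theorem also addresses the question in [1] of when $r/K$ beams suffice. It is necessary that any $q$ independent combinations of the blocks have joint rank at least $qr/K$. The same condition is sufficient for $\lfloor r/K+(K-1)/2\rfloor$ beams.

### 4.2 Rank of the sketched operator: Extremal operators

The next two theorems describe the worst cases exactly. They are proved in the appendices.

**Theorem 4.2.** *Let $K\ge3$. Then $l^*=\rho+(K-1)/2$ if and only if $W$ is one of the spaces (12).*

*For $K=3$, it follows that $g(l)=c(l)$ for every $l$ and $l^*=\lceil\rho\rceil$, unless $W$ is one of the spaces (12). For those spaces $l^*=r/3+1$, and the only exceptional value is $l=r/3$, where $g(l)=r-1$.*

When there are more wavelengths than beams, the additive term can be reduced. The *shadow* $\partial\mathcal F$ of a family $\mathcal F$ of $q$-element sets consists of all their $(q-1)$-element subsets. Let $\partial_q(k)$ be the smallest possible size of the shadow of $k$ distinct $q$-sets.

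The Kruskal–Katona theorem [23, 24] states that the minimum is attained by the first $k$ sets in colexicographic order, whose shadow is again an initial segment. Explicitly, if $k=\sum_{i=j}^q\binom{a_i}i$ with $a_q>\dots>a_j\ge j\ge1$, then $\partial_q(k)=\sum_{i=j}^q\binom{a_i}{i-1}$.

**Theorem 4.3.** *For integers $l,K\ge1$, define*

$$
\mu(l,K)=\min_{1\le k\le K}\frac{\partial_{l+1}(k)}k .
$$

*If $A$ has $K$ blocks and $\rho<\mu(l,K)$, then $l^*\le l$. Conversely, there is a matrix with $K$ blocks and entries in $\{0,\pm1\}$ for which $\rho=\mu(l,K)$ and $l^*>l$.*

For $k\le l+2$, we have $\partial_{l+1}(k)=k(l+1)-\binom k2$. So for $K\le l+2$ the threshold is $l+1-(K-1)/2$, in agreement with Theorem 4.1(a). For larger $K$ it can be much better. For instance, $\mu(3,15)=4/3$. With fifteen wavelengths and $1\le\rho<4/3$, three beams suffice, while Theorem 4.1(a) asks for eight.

## 5. Extensions and limitations

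### 5.1 Imaging with constrained weights

The distribution of $\phi$ matters only through the nonvanishing of one minor of $\Phi A$, a polynomial of degree at most $r$. All the results therefore hold with probability 1 for independent weights without atoms, including uniformly random phases. If the weights are independent and uniform on a finite alphabet $\Sigma$, the Schwartz–Zippel lemma shows that rank $g(l)$ is attained with probability at least $1-r/|\Sigma|$.

### 5.2 Imaging with noise

Like the theorems of [1], our results concern exact rank. They give no lower bound on the nonzero singular values of $\Phi A$. For an approximately low rank operator, they apply to any chosen low rank approximation, and the effect of the discarded part needs a separate estimate. We also do not evaluate $\rho$ for a specific array geometry.

## 6. Examples

**A. The bound $d_0$.** Combining (3) with Theorem 4.1(a) gives, for every flag,

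$$
l^*\le\max_i\Big\lfloor\rho(W_i)+\frac{K_i-1}2\Big\rfloor .
$$

Let $G_i$ be the span of the last $i$ coordinate vectors. Then $K_i=1$ and $\rho(W_i)=d_{K+1-i}$, so we recover the bound $l^*\le d_0$ of [1].

That choice of flag can lose a factor of $K$. Let $A_k=D^{k-1}$, where $D$ is an $n\times n$ diagonal matrix with distinct nonzero entries and $K$ divides $n$. Then $d_0=n$ for every ordering of the blocks. Now split the coordinates into groups of size $K$ and use the indicator vectors of the groups as beams. The sketched operator splits into invertible Vandermonde blocks, so $l^*=\rho=n/K$.

**B. Two wavelengths.** For $K=2$, Theorem 4.1(b) has no exceptions. Without any nesting assumption,

$$
l^*=\max\Big\{\lceil r/2\rceil,\ r-\min_{(a,b)\ne(0,0)}\operatorname{rank}(aA_1+bA_2)\Big\}.
$$

If $A_2=I$, the second term is the largest geometric multiplicity of an eigenvalue of $A_1$. For diagonalizable $A_1$, this agrees with the criterion of [1], which is stated with algebraic multiplicity. In general geometric multiplicity is the correct quantity: one beam suffices when $A_1$ is a $2\times2$ Jordan block.

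## 7. Conclusion

We showed that the rank of a repeated block diagonal sketch is given by a min-cut formula, apart from a number of exceptions and an error that are bounded in terms of $K$ alone. This determines the number of beams to within $(K-1)/2$ for every operator, and exactly for up to three wavelengths. Theorem 4.3 cannot be improved by any guarantee that uses only the density and the number of wavelengths. Classifying all exceptions to the formula for $K\ge4$ remains open.

## Appendix A. Proof of Theorem 4.2

The main tool is to regard the last surviving kernel element as a polynomial function of the beams. We use the following classical facts over $\mathbb C$; see [25].

- **(F1)** An irreducible projective variety that meets a generic linear space of codimension $p$ in exactly one point is a linear space of dimension $p$. A dominant, generically one-to-one map of irreducible varieties is birational.
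- **(F2)** If a family of $q$-dimensional subspaces pairwise meet in dimension at least $q-1$, then they all contain one $(q-1)$-dimensional space, or all lie in one $(q+1)$-dimensional space.
- **(F3)** An alternating $q$-form is *decomposable* if it is a wedge product of linear forms. If two nonzero decomposable forms have a decomposable sum, then their spaces of linear factors meet in dimension at least $q-1$.

We also need a known version of the Plücker relations, whose proof we include.

**Lemma A.1.** *Let $\omega$ be an alternating $q$-form on $E$, with $q\ge2$. Suppose that fixing any $q-2$ arguments leaves a 2-form of rank at most two. Then $\omega$ is decomposable.*

*Proof.* We may assume that $\omega(e_1,\dots,e_q)=1$ for some vectors $e_i$. Let $D$ consist of the vectors $w$ such that replacing any one $e_i$ by $w$ gives the value zero. Then $E=\operatorname{span}(e_i)\oplus D$.

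We show by induction on $j\ge1$ that replacing $j$ of the $e_i$ by vectors $w_i\in D$ gives zero. Let $j\ge2$, say with the first $j$ vectors replaced, and put

$$
b(y,z)=\omega(y,z,e_3+w_3,\dots,e_j+w_j,e_{j+1},\dots,e_q).
$$

By induction, $b(e_1,e_2)=1$, the values $b(e_i,w_{i'})$ vanish for $i,i'\in\{1,2\}$, and $b(w_1,w_2)=\omega(w_1,\dots,w_j,e_{j+1},\dots,e_q)$. The Pfaffian of $b$ on $e_1,e_2,w_1,w_2$ is zero, so $b(w_1,w_2)=0$. Thus $\omega$ factors through the $q$-dimensional space $E/D$. ∎

**Proof of Theorem 4.2.** The spaces (12) attain equality by Step 5 above. Conversely, assume equality and put $p=l^*-1$. By (11), the canonical flag has a single step, so $W$ is balanced. By the equality case of (9), $t_j=p+2-j$. Hence $p\ge K-2\ge1$, $s_p=2$ and $s_{p+1}=1$. Generically,

$$
\dim N(v_1,\dots,v_p)=1,\qquad \dim N(v_1,\dots,v_{p-1})=3.
$$

We first record a minimality property:

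$$
W'\subseteq W_G\ \text{ and }\ l^*(W')>p\quad\Longrightarrow\quad G=F\ \text{ and }\ W'=W. \tag{13}
$$

Indeed, Theorem 4.1(a) gives $p+1\le\rho(W')+(\dim G-1)/2$, while $\rho(W')\le\rho$. So $G=F$, and $W'$ also attains equality, with density $\rho$. It is therefore balanced and has dimension $K\rho=r$.

Solve the equations $Xv_1=\dots=Xv_p=0$ over the field of rational functions in the entries of $v=(v_1,\dots,v_p)$. Clearing denominators gives a polynomial map $X:E^p\to W$ whose coordinates have no common factor. This map is unique up to a constant, so permuting its arguments multiplies it by a constant.

Let $R(v)$ be the range of $X(v)$ for generic $v$. By (6), $\dim R(v)\le2<K$. By (13), $R$ is not constant. Since $R$ is symmetric in its arguments, it depends on the last one: for generic $u=(v_1,\dots,v_{p-1})$, the map $w\mapsto R(u,w)$ is not constant.

It now suffices to find a subspace $\{PSQ:S^T=\pm S\}$ of $W$ that contains all the $X(v)$, with $Q$ of full row rank. By (13), this subspace equals $W$ and $P$ has full row rank.

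*Case 1: $X(v)$ has generic rank one.* Let $Z\subseteq\mathbb P(W)$ be the closure of the set of points $[X(v)]$. It is irreducible and consists of rank one matrices $f\xi^T$. Let $\Xi\subseteq\mathbb P^{m-1}$ be its image under $[f\xi^T]\mapsto[\xi]$.

A point of $Z$ with $\xi^Tv_i=0$ for all $i$ belongs to $N(v)$. For generic $v$ there is exactly one such point. By (F1), $\Xi$ is a linear space of dimension $p$. Parametrize it as $\xi=Q^Tz$, with $z\in\mathbb C^{p+1}$ and $Q$ of full row rank.

A generic $[z]$ is cut out by a generic $v$, so it has a single preimage in $Z$. By (F1) again, $f$ can be written as a vector $f(z)$ of homogeneous polynomials of some degree $\delta$ with no common factor. We have $f(z)z^TQ\in W$ for all $z$. Also $\delta\ge1$, because $R$ is not constant.

A generic $u$ cuts out a generic line in $\mathbb P^p$, along which $f(z)z^TQ\in N(u)$. This line misses the common zeros of $f$, which have codimension at least two. So two linear combinations of the entries of $f$ restrict to coprime forms $a,b$ of degree $\delta$ in coordinates $z_0,z_1$ on the line. If $\delta\ge2$, then $az_0,az_1,bz_0,bz_1$ are linearly independent. This forces $\dim N(u)\ge4$, a contradiction.

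Hence $f(z)=Pz$ for some matrix $P$. The matrices $Pzz^TQ$ span $\{PSQ:S^T=S\}$, as required.

*Case 2: $X(v)$ has generic rank two.* Fix a generic $u$, and write $N=N(u)$ and $x(w)=X(u,w)$. By (6), for generic $w$ the range of $x(w)$ is the plane $Nw$, and this plane varies with $w$.

For generic $w,w'$, the vector $x(w)w'$ is a nonzero element of $Nw\cap Nw'$. By continuity, $\dim(Nw+Nw')\le3$ for all $w,w'$. If the planes shared a line, that line would contain $x(w)w'$ generically, contradicting rank two. By (F2), all the $Nw$ lie in one three-dimensional space $H$.

Evaluation at $w$, as a map $N\to H$, is thus a $3\times3$ matrix $B(w)$ of linear forms, of generic rank two. Its adjugate is a rank one matrix of quadratic forms. By unique factorization,

$$
\operatorname{adj}B(w)=\gamma(w)\,x_0(w)\,y(w)^T,
$$

where $\gamma$ is a polynomial and each of $x_0,y$ is a homogeneous polynomial vector with no common factor. Here $x_0$ spans the kernel of $B$, and $y$ annihilates its range. The vector $y$ is not constant, because $Nw$ varies. The vector $x_0$ is not constant, because no nonzero matrix annihilates every $w$. The degrees add up to two, so $x_0$ is linear.

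It follows that $x$ is a polynomial multiple of $x_0$. The zero set of $X$ has codimension at least two, and so does its fibre over a generic $u$. The multiplier is therefore constant. Thus $X$ is linear in its last argument, and by symmetry it is multilinear.

Define $Y(v_1,\dots,v_{p+1})=X(v_1,\dots,v_p)v_{p+1}$. This multilinear map vanishes whenever $v_{p+1}=v_i$ for some $i\le p$. The transpositions $(i,p+1)$ generate the symmetric group, so $Y$ is alternating.

For generic $u$, the map $Y(u,\cdot,\cdot)$ factors through $E/\ker x$, which has dimension at most three. So for each linear functional $\lambda$ on $F$, the 2-form $\lambda Y(u,\cdot,\cdot)$ has rank at most two. By continuity this holds for all $u$. By Lemma A.1, the forms $\lambda Y$ make up a linear space of decomposable forms. Facts (F3) and (F2) leave two possibilities.

In the first, the forms share $p$ linear factors. Then $Y=\omega_0\wedge\eta$, with $\omega_0$ a decomposable $p$-form and $\eta:E\to F$ linear. Generically $E=\operatorname{span}(v_1,\dots,v_p)\oplus\ker\omega_0$, so $R(v)=\eta(\ker\omega_0)$ is constant. This has been excluded.

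In the second, $Y$ factors through a surjection $Q:E\to\mathbb C^{p+2}$. Its $k$th coordinate is then $\det(\pi_k,Qv_1,\dots,Qv_{p+1})$ for some vector $\pi_k$. Hence $X(v)=PS(v)Q$, where $P$ has rows $\pi_k^T$ and

$$
a^TS(v)\,b=\det(a,Qv_1,\dots,Qv_p,b).
$$

The matrices $S(v)$ span all skew-symmetric matrices of size $p+2$. This completes the classification.

Finally, let $K=3$ and suppose that $g(l)<c(l)$. By Theorem 4.1(b), the canonical flag has a single step. By (8) and (10), $(t_1,t_2,t_3)=(l+1,l,l-1)$. Hence $r=3l$, $l^*=\rho+1$ and $g(l)=r-1$, and the classification applies. ∎

## Appendix B. Proof of Theorem 4.3

We bound from below the dimension spanned by any polynomial family of kernel elements.

**Lemma B.1.** *Let $U,E,G$ be finite-dimensional complex vector spaces, and let $B:U\times E\to G$ be a bilinear map whose values span $G$. Let $l\ge0$, and let $X:E^l\to U$ be a polynomial map whose values span $U$. Suppose that*

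$$
B\big(X(v_1,\dots,v_l),v_i\big)=0\qquad\text{for all }v_1,\dots,v_l\text{ and all }i.
$$

*Then $\dim U\ge\partial_{l+1}(\dim G)$.*

*Proof.* We use induction on $l+\dim U$. If $U=0$, then $G=0$. If $l=0$ and $U\ne0$, the claim holds because $\partial_1\le1$.

Otherwise, choose $w$ such that $X(w,\cdot)$ is not identically zero. Let $U'$ be the span of its values, and let $G'$ be the span of $B(U',E)$. Put $k=\dim G$ and $k'=\dim G'$. The pair $(U',G')$ satisfies the hypotheses with $l-1$ arguments. The pair $(U/U',G/G')$ satisfies them with $l$ arguments. By induction,

$$
\dim U'\ge\partial_l(k'),\qquad \dim(U/U')\ge\partial_{l+1}(k-k').
$$

For $e\in E$ and $v\in E^{l-1}$, differentiate the identity $B(X(w+\epsilon e,v),w+\epsilon e)=0$ at $\epsilon=0$. This shows that $B(X(w,v),e)\in B(U,w)$, so $G'\subseteq B(U,w)$. Since $B(U',w)=0$, we also get $\dim(U/U')\ge k'$. Therefore

$$
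\dim U\ge\partial_l(k')+\max\{k',\ \partial_{l+1}(k-k')\}. \tag{14}
$$

Let $\mathcal A$ be the first $k-k'$ sets of size $l+1$ in colexicographic order, and let $\mathcal B$ be the first $k'$ sets of size $l$. Add one new point to every member of $\mathcal B$, and take these sets together with $\mathcal A$. This gives $k$ distinct sets of size $l+1$.

Their shadow has $|\partial\mathcal B|+|\partial\mathcal A\cup\mathcal B|$ members. The families $\partial\mathcal A$ and $\mathcal B$ are initial segments, so one contains the other. The size of the shadow is thus the right side of (14), which is therefore at least $\partial_{l+1}(k)$. ∎

**Proof of Theorem 4.3.** Write $\mu=\mu(l,K)$, and suppose that $l^*>l$. Solving over the rational functions, as in Appendix A, gives a nonzero polynomial map $X:E^l\to W$ with $X(v)v_i=0$ for all $i$. Let $U$ be the span of its values. Let $G$ be the sum of the ranges of the elements of $U$, and put $k=\dim G$. Then $1\le k\le K$ and $U\subseteq W_G$. By Lemma B.1,

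$$
\rho\ge\frac{\dim U}k\ge\frac{\partial_{l+1}(k)}k\ge\mu .
$$

This proves the first assertion.

For the converse, choose $k\le K$ and a family $\mathcal F$ of $k$ sets of size $l+1$ in some $\{1,\dots,m\}$, with $|\partial\mathcal F|=\mu k$. Index the coordinates of the scene by $\partial\mathcal F$ and the wavelengths by $\mathcal F$. For $T=\{i_0<\dots<i_l\}\in\mathcal F$, define

$$
(X_xv)(T)=\sum_{j=0}^l(-1)^j\,v(i_j)\,x(T\setminus\{i_j\}).
$$

The corresponding matrix $A$ has entries in $\{0,\pm1\}$. Each coordinate of $x$ appears, up to sign, as an entry of $X_x$. So $x\mapsto X_x$ is injective and $r=\mu k$.

Given a generic $l\times m$ matrix $\phi$, let $x(S)$ be its minor on the columns $S$. Then $x\ne0$. The value $(X_xv)(T)$ is a maximal minor of $\phi$ with the row $v^T$ added on top, so it vanishes when $v^T$ is a row of $\phi$. Hence $l^*>l$.

It remains to show that $\dim W_G\le\mu\dim G$ for every $G$. Order finite sets by the weight $\sum_{i\in S}2^i$, and call the largest set in the support of a nonzero vector its *leading set*. The number of distinct leading sets in a subspace equals its dimension.

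Let $\mathcal L$ be the family of leading sets of the nonzero $x$ with $X_x\in W_G$. Let $\mathcal N$ consist of the members of $\mathcal F$ that contain a member of $\mathcal L$. Suppose that such an $x$ has leading set $S$, and that $T=S\cup\{i\}\in\mathcal F$. Then the $i$th column of $X_x$ lies in $G$ and has leading set $T$. Hence $\dim G\ge|\mathcal N|$.

The shadow of $\mathcal F\setminus\mathcal N$ is disjoint from $\mathcal L$. By the definition of $\mu$,

$$
\mu k-|\mathcal L|\ \ge\ |\partial(\mathcal F\setminus\mathcal N)|\ \ge\ \mu\,(k-|\mathcal N|).
$$

Therefore $\dim W_G=|\mathcal L|\le\mu|\mathcal N|\le\mu\dim G$. Since $r=\mu k$, we have $\rho=\mu$. Appending $K-k$ zero blocks changes neither $\rho$ nor $l^*$. ∎
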